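\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb,bm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\bm{1}}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{On Chaos and Universality in Distributed Self-Appraisal Models with Time-Varying Relative Interaction Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks whether distributed self-appraisal dynamics forget their initial condition on a time-varying network, as the DeGroot-Friedkin model does. We consider the modified DeGroot-Friedkin model with any finite number $r$ of rounds between updates, and the continuous-time self-appraisal model with sampled self-weights. We first show that these models are dynamically universal: with a number of individuals linear in $d$, every $C^1$ self-map of a $d$-dimensional simplex is approximated by the period map of a periodic sequence of complete weighted graphs. A network of fixed size can therefore be chaotic, or have arbitrarily many stable periodic solutions. For $r\geq2$ and for the sampled model, this happens under any upper bound on the inter-personal weights. We then show that for $r=1$ and $n$ individuals, the weight bound at which forgetting breaks down is $\frac12+\frac1{4n}+O(n^{-2})$. Finally, we show that a common left eigenvector restores convergence in all of these models.
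\end{abstract}

\section{Introduction}

The DeGroot-Friedkin model \cite{JiMiFrBu15} couples opinion averaging \cite{De74} with reflected appraisal \cite{Fr11} to describe how social power evolves over a sequence of issues. A central result about it, due to Ye et al.\ \cite{YeLiAnYuBa18}, is that under arbitrary switching among finitely many strongly connected non-star networks, the initial self-appraisals are forgotten exponentially fast. Social power is thus determined by the history of the network alone, and a periodic network produces a unique periodic response. Switching and random networks are also treated in \cite{ChDuFrBu19}.

That model waits for a consensus before each update. Distributed models remove the wait. The modified DeGroot-Friedkin model \cite{XuLiBa15} updates after finitely many rounds, and the model of \cite{ChLiBeXuBa17} updates continuously. For a fixed irreducible relative interaction matrix, the one-round model has the same limit as the original one \cite{JiFrBu20}. The continuous-time model was shown in \cite{ChLiBeXuBa17} to converge when nobody has a ``dominant neighbor'', that is, one who receives a weight above $\frac12$.

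For time-varying doubly stochastic matrices, exponential convergence was proved in \cite{XiLiJoBa16} for the one-round model and by Xia, Liu, Ba\c{s}ar and Sun \cite{XiLiBaSu17} in continuous time. The latter paper gives a periodic example without double stochasticity in which the state oscillates, explains the oscillation as the pursuit of a moving equilibrium, and conjectures that a common left eigenvector is enough for convergence. This raises the question of what distributed self-appraisal can do once the left eigenvector moves. The results of \cite{YeLiAnYuBa18,JiFrBu20} suggest that it can only follow the network passively.

The main contribution of this paper is to show that, when self-weights are updated at discrete instants, it can instead approximate any smooth discrete-time dynamics. We obtain three results. First, for every finite number of rounds, and for the continuous-time model with sampled self-weights, periodic switching approximates every $C^1$ map of a simplex. The number of individuals does not depend on the map or on the accuracy. Hence the forgetting theorem of \cite{YeLiAnYuBa18} fails for every finite truncation of the discussion. Second, for the one-round model we locate the onset of this behavior. Without dominant neighbors the model forgets exponentially fast, while any weight bound above $\frac12$ permits chaos in a large enough network. Third, the condition conjectured in \cite{XiLiBaSu17} gives convergence in all the models considered here.

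Systems that converge under constant inputs and become chaotic under periodic ones have been designed before \cite{So09}. Here the system is given, and only its network may be chosen. We steer all initial conditions at once, a viewpoint taken from ensemble control \cite{AgSa22}, and finish with a standard density argument for ridge functions \cite{Pi99}. The new steps are to extract an exact constant from an unknown self-appraisal and to amplify an unknown self-appraisal, in both cases without feedback.

Section \ref{model} describes the models, and Section \ref{motivating} shows on an example where instability comes from. The results are stated in Section \ref{result}, proved in Section \ref{analysis}, and discussed in Sections \ref{discussion} and \ref{conclusion}.

\subsection{Notations}

We write $\one$ for the all-one vector, $e_i$ for the $i$th unit vector, and $\|\cdot\|$ for the $\ell_1$ norm and its induced norm. Put
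\begin{align*}
\Delta_n&=\{x\in\R^n: x\geq0,\ \one^\top x=1\},\\
\Sigma_d&=\{u\in\R^d: u\geq0,\ \one^\top u\leq1\},\\
K_\kappa&=\{x\in\Delta_n: \textstyle\max_i x_i\leq\kappa\}.
\end{align*}
Vector inequalities are entrywise. The states $e_1,\dots,e_n$ are called autocratic. The $C^1$ norm of a map on a compact convex set is the maximum norm of the map plus that of its derivative, taken along the affine hull. A relative interaction matrix is a row-stochastic matrix $C=[c_{ij}]$ with zero diagonal. Its graph has an arc from $i$ to $j$ when $c_{ij}>0$.

\section{The Model}\label{model}

There are $n\geq3$ individuals with self-appraisals $x\in\Delta_n$. Individual $i$ gives weight $x_i$ to her own opinion and weight $(1-x_i)c_{ij}$ to that of individual $j$. Define
$$W(C,x)=(I-C^\top)(I-\diag(x)).$$
The continuous-time model of \cite{ChLiBeXuBa17,XiLiBaSu17} is
\begin{equation}\label{eq:ct}
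\dot x(t)=-W(C_k,x(t))\,x(t),\quad t\in[t_k,t_{k+1}),
\end{equation}
with relative interaction matrices $C_k$ and dwell times $\tau_k=t_{k+1}-t_k$. If the self-weights inside $W$ are refreshed only at the instants $t_k$, the equation becomes $\dot x(t)=-W(C_k,x(t_k))x(t)$. Writing $x[k]$ for $x(t_k)$, we obtain the {\em sampled model}
\begin{equation}\label{eq:S}
x[k+1]=e^{-\tau_kW(C_k,x[k])}\,x[k].
\end{equation}
Its discrete-time counterpart is the {\em $r$-round model}
\begin{equation}\label{eq:D}
x[k+1]=\big(I-W(C_k,x[k])\big)^r\,x[k],
\end{equation}
where $r\geq1$ is a fixed integer. The case $r=1$,
\begin{equation}\label{eq:D1}
x_i[k+1]=x_i[k]^2+\sum_{j}(C_k)_{ji}\,x_j[k](1-x_j[k]),
\end{equation}
is the one analyzed in \cite{XuLiBa15,XiLiJoBa16,JiFrBu20}.

We call the total self-appraisal of a set of individuals its {\em mass}. Within one step of (\ref{eq:S}) or (\ref{eq:D}), mass moves as in a Markov chain. It goes from $i$ to $j$ with rate, or with probability per round, $(1-x_i[k])(C_k)_{ij}$. In particular, $\Delta_n$ is invariant.

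\begin{remark}
Let $C_k$ be irreducible with positive left eigenvector $\pi$, and let $x[k]$ be non-autocratic. As $\tau_k\to\infty$ or $r\to\infty$, both updates tend to the DeGroot-Friedkin update $x_i[k+1]\propto\pi_i/(1-x_i[k])$. The sampled model thus interpolates between (\ref{eq:ct}) and the model of \cite{JiMiFrBu15}.
\hfill$\Box$
\end{remark}

\section{A Motivating Example}\label{motivating}

In model (\ref{eq:D1}), consider an isolated set of mass $m$ formed by a leader and $N\geq2$ followers. Let $\frac12<\theta<1$. Each follower gives weight $\theta$ to the leader and divides the rest equally among the other followers. The leader gives $1/N$ to each follower. If all of them start at $m/(N+1)$, the leader's self-appraisal $\ell_k=\ell_k(m)$ obeys
$$\ell_{k+1}=\ell_k^2+\theta(m-\ell_k)\Big(1-\frac{m-\ell_k}{N}\Big).$$
For $m=1$ and $\ell^*=\theta(N-1)/(N-\theta)$, this reads
\begin{equation}\label{eq:leader}
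\ell_{k+1}-\ell^*=(\ell_k-\ell^*)\Big[1-\Big(1-\frac\theta N\Big)(1-\ell_k)\Big],
\end{equation}
so $\ell_k(1)\to\ell^*$. At $(\ell^*,1)$, the partial derivatives of the recursion in $\ell_k$ and $m$ are $\theta$ and $2\ell^*-\theta$. Hence $\ell_k'(1)\to(2\ell^*-\theta)/(1-\theta)$, and
\begin{equation}\label{eq:neg}
\lim_{k\to\infty}\frac{d}{dm}\big(m-\ell_k(m)\big)\Big|_{m=1}=\frac{1-2\ell^*}{1-\theta}.
\end{equation}
The limit is negative exactly when $\theta>N/(2N-1)$. For $N=2$ and $\theta=\frac45$, it equals $-\frac53$.

Thus adding mass to the set makes the followers poorer, and the leader gains more than was added. With a fixed matrix this amplification occurs only once. We will see that a switching network can store the gain and use it again.

\section{Main Results}\label{result}

\begin{assumption}\label{ass:1}
All entries of all $C_k$ are at most $\theta$, where $0<\theta<1$.
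\end{assumption}

\begin{assumption}\label{ass:2}
The nonzero entries of all $C_k$ are at least $\gamma>0$, and for some $B\geq1$, the graphs of any $B$ consecutive matrices have a strongly connected union.
\end{assumption}

\begin{assumption}\label{ass:3}
In the sampled model, $0<\underline\tau\leq\tau_k\leq\bar\tau<\infty$ for all $k$.
\end{assumption}

A {\em schedule} is a finite list of relative interaction matrices satisfying Assumption \ref{ass:1}, together with dwell times in the sampled model. Its {\em period map} $\Phi$ is the composition of its steps. A schedule is {\em complete} if all off-diagonal entries of its matrices are positive. When repeated periodically, a complete schedule satisfies all three assumptions, with $B=1$.

Given disjoint nonempty sets of individuals $\mathcal G_0,\dots,\mathcal G_d$, let $R(x)\in\Sigma_d$ list the masses of $\mathcal G_1,\dots,\mathcal G_d$. For $u\in\Sigma_d$, let $E(u)\in\Delta_n$ spread $u_a$ evenly over $\mathcal G_a$ for $1\leq a\leq d$, and $1-\one^\top u$ evenly over $\mathcal G_0$. Then $R(E(u))=u$.

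\begin{theorem}\label{thm:1}
Let $d\geq1$ and $0<\theta<1$. Suppose that either
\begin{itemize}
\item[(a)] the model is (\ref{eq:S}), or (\ref{eq:D}) with $r\geq2$, and $n\geq(2d+7)(1+\lceil1/\theta\rceil)$; or
\item[(b)] the model is (\ref{eq:D1}), $N\triangleq n-6d-19\geq2$, and $\theta>N/(2N-1)$.
\end{itemize}
Then there are sets $\mathcal G_0,\dots,\mathcal G_d$ and a number $\delta\in(0,1]$, with $\delta=1$ in case (a), such that the following holds. For every $C^1$ map $G:\Sigma_d\to\delta\Sigma_d$, every $\kappa\in(\theta,1)$ and every $\epsilon>0$, some complete schedule satisfies
\begin{equation}\label{eq:main}
\|\Phi-E\circ G\circ R\|_{C^1(K_\kappa)}<\epsilon.
\end{equation}
\end{theorem}

The statement is global. By Lemma \ref{lm:trap} below, every non-autocratic solution enters $K_\kappa$ and stays there. From then on, each period applies $G$, up to a small error, to the masses of the $d$ sets.

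\begin{corollary}\label{cor:1}
Assume the hypotheses of Theorem \ref{thm:1}.
\begin{itemize}
\item[(i)] If $d=1$, then for every $M$ some complete schedule has at least $M$ locally exponentially stable periodic solutions.
\item[(ii)] If $d=2$, there is $\rho>0$ such that for every $\epsilon'>0$, some complete schedule has a compact set $U$, with $\Phi(U)\subset U$, which fills a fraction at least $1-\epsilon'$ of the volume of $\Delta_n$ and on which
$$\liminf_{k\to\infty}\frac1k\ln\|D\Phi^k(x)\|\geq\ln\frac32 .$$
Moreover, if $O\subset U$ is nonempty and open in $\Delta_n$, then $\Phi^k(O)$ has diameter at least $\rho$ for all large $k$.
\end{itemize}
\end{corollary}

For example, in model (\ref{eq:D1}) with $\theta>\frac23$, part (i) needs $27$ individuals and part (ii) needs $33$. The next result shows that dominant neighbors are indispensable in that model.

\begin{theorem}\label{thm:2}
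Let Assumptions \ref{ass:1}--\ref{ass:3} hold. Suppose that either
\begin{itemize}
\item[(a)] the model is (\ref{eq:D1}) and $\theta<(n-1)/(2n-3)$; or
\item[(b)] the model is (\ref{eq:S}) and $\theta(1+e^{\bar\tau})<1$.
\end{itemize}
Then there is $\lambda<1$, depending only on $n$ and the constants in the assumptions, such that any two non-autocratic solutions satisfy $\|x[k]-y[k]\|=O(\lambda^k)$.
\end{theorem}

Let $\theta_n$ be the supremum of those $\theta$ for which, under Assumptions \ref{ass:1} and \ref{ass:2}, any two non-autocratic solutions of (\ref{eq:D1}) approach each other. Theorem \ref{thm:2}(a) and Corollary \ref{cor:1}(i) give the following.

\begin{corollary}\label{cor:2}
For $n\geq27$,
$$\frac12+\frac1{4n-6}\leq\theta_n\leq\frac12+\frac1{4n-102}.$$
\end{corollary}

\begin{theorem}\label{thm:3}
Let Assumptions \ref{ass:1}--\ref{ass:3} hold, and suppose that $\pi^\top C_k=\pi^\top$ for all $k$ and some $\pi>0$. Then in (\ref{eq:S}), and in (\ref{eq:D}) for every $r$, all non-autocratic solutions converge to the unique non-autocratic $x^*\in\Delta_n$ with $x_i^*(1-x_i^*)\propto\pi_i$.
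\end{theorem}

\begin{remark}
Theorem \ref{thm:3} applies to each single matrix of a complete schedule. Held fixed, any one of them leads all non-autocratic solutions to one equilibrium. The behavior in Corollary \ref{cor:1} is therefore created by the switching.
\hfill$\Box$
\end{remark}

\section{Analysis}\label{analysis}

The first lemma adapts \cite[Proposition 3]{ChLiBeXuBa17} to our models. Put $\xi=\theta(n-2)/(n-1-\theta)<\theta$ for model (\ref{eq:D1}), and $\xi=\theta$ for the other models.

\begin{lemma}\label{lm:trap}
Let Assumptions \ref{ass:1} and \ref{ass:3} hold and let $\xi<\kappa<1$. Then $K_\kappa$ is positively invariant, in the sampled model also between sampling instants, and every non-autocratic solution enters it.
\end{lemma}

\begin{proof}
Let $h=\max\{\xi,x_1[k],\dots,x_n[k]\}<1$. For $r=1$ and $s=x_i[k]$, concavity gives
$$x_i[k+1]\leq s^2+\theta(1-s)\Big(1-\frac{1-s}{n-1}\Big).$$
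By (\ref{eq:leader}) with $N=n-1$, it follows that
$$x_i[k+1]-\xi\leq(h-\xi)\Big[1-\Big(1-\frac{\theta}{n-1}\Big)(1-h)\Big].$$
For the other models, let $p$ be the state within the step. In (\ref{eq:D}), a round turns $p_i\leq h$ into at most $hp_i+\theta(1-p_i)\leq\theta+h(h-\theta)\leq h$. In (\ref{eq:S}), $\dot p_i\leq-(1-h)p_i+\theta(1-p_i)$. With $p^*=\theta/(1-h+\theta)<1$, after time $t$ we get
$$p_i-\theta\leq(h-\theta)\big[p^*+(1-p^*)e^{-\theta t}\big].$$
In every case $h$ is not exceeded during the step, and $h-\xi$ shrinks by a factor that stays bounded away from $1$ along the solution.
\end{proof}

We now prepare the proof of Theorem \ref{thm:1}. Fix $K=K_\kappa$. A {\em family} is a $C^1$ map $y:K\to\Delta_n$, which records the current state as a function of the initial one. Say that $y'$ is {\em reachable} from $y$ if there are schedules whose period maps satisfy $\Phi_j\circ y\to y'$ in $C^1(K)$. A $C^1$ limit of families reachable from $y$ is reachable from $y$. Reachability is also transitive, because composition on the left with a fixed smooth period map is continuous in $C^1(K)$. We will show that $E\circ G\circ R$ is reachable from the identity. Below, ``one can'' always means that the resulting family is reachable.

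We use the convergence of Euler's method in the following form. If $v$ is smooth and $F_\eta(s)=s+\eta v(s)+O(\eta^2)$ locally in $C^1$, then the $k$th iterate of $F_{t/k}$ converges to the time-$t$ map of $\dot s=v(s)$, in $C^1$ on compact subsets of its domain. This is the usual convergence theorem, applied to the equation together with its variational equation.

Partition the individuals into $2d+7$ groups:
\begin{itemize}
\item the {\em bank} $\mathcal G_0$;
\item $2d+1$ {\em storage groups}, namely the data groups $\mathcal G_1,\dots,\mathcal G_d$, another $d$ output groups, and an accumulator;
\item five {\em work groups} $A_1,\dots,A_5$.
\end{itemize}
In case (a), give each group at least $1+\lceil1/\theta\rceil$ members. In case (b), give $N+1$ members to $A_3$ and three to every other group. In both cases the size $n_a$ of each group $a$ satisfies $n_a\geq3$ and $1/(n_a-1)\leq\theta$.

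Any row-stochastic matrix $P=[p_{ab}]$ indexed by the groups defines a relative interaction matrix: each member of $a$ spreads the weight $p_{ab}$ evenly over the members of $b$ other than herself. This matrix satisfies Assumption \ref{ass:1}. Call a state or a family {\em balanced} if self-appraisals are equal within each group. By symmetry, such matrices preserve balance. If $z_a$ denotes the mass of group $a$ at the start of a step from a balanced state, then during the step mass moves from $a$ to $b\neq a$ with rate, or probability per round,
\begin{equation}\label{eq:group}
p_{ab}(1-z_a/n_a).
\end{equation}
We will specify only the nonzero off-diagonal entries of $P$.

\begin{lemma}\label{lm:reset}
The balanced family that assigns to each group its initial mass is reachable from the identity.
\end{lemma}

\begin{proof}
Repeat the step $P=I$, with dwell time $1$ in the sampled model. The groups evolve separately. Consider one of them, with mass $m$, entries $x_i$ and largest entry $h<1$. Let $p$ be the state within a step, let $q_i=(1-x_i)p_i$, and let $\bar q_i$ be the average of $q_j$ over the other members. Then, according to the model,
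$$q_i\mapsto x_iq_i+(1-x_i)\bar q_i\quad\text{or}\quad\dot q_i=(1-x_i)(\bar q_i-q_i).$$
Initially $h(1-h)-q_j=(h-x_j)(1-h-x_j)\geq0$, so $q_j\leq h(1-h)$ throughout the step.

Suppose that the entries are not all equal. Since $n_a\geq3$ and $h<1$, the initial inequality is strict for a smallest entry. Hence every member with $x_i=h$ ends with $q_i<h(1-h)$, and so with $p_i<h$. Every other member ends with $p_i\leq h(1-h)/(1-x_i)<h$. By LaSalle's principle, $h$ decreases to $\mu=m/n_a$. By Dini's theorem, the convergence is uniform on $K$.

For the derivatives, write the state of the group as $\mu\one+v$ and the step as $v\mapsto F(m,v)$, so that $F(m,0)=0$. At $v=0$, the averaging of $q$ multiplies zero-sum vectors by
$$\sigma=\Big(\frac{m-1}{n_a-1}\Big)^r\quad\text{or}\quad\sigma=e^{-(n_a-m)/(n_a-1)},$$
and $|\sigma|\leq\frac12$. The averaging fixes constant vectors for every $v$. Linearizing the initial value $q_i=x_i(1-x_i)$ and the final value $p_i=q_i/(1-x_i)$ therefore gives
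$$\partial_vF(m,0)=\frac{\mu+\sigma(1-2\mu)}{1-\mu}\,I.$$
Its norm is at most $\frac34$, because $\mu\leq\frac13$. Along the iteration, $Dv_{k+1}=\partial_vF\,Dv_k+\partial_mF\,Dm$. Uniformly on $K$, we have $\partial_mF\to0$ and eventually $\|\partial_vF\|\leq\frac78$. Thus $Dv_k\to0$ uniformly.
\end{proof}

From now on all operations start and end at balanced families. The masses $z_a$ are functions on $K$, and conditions on them are required on all of $K$. Groups that are not mentioned keep their masses.

Let row $a$ of $P$ be a probability vector supported on the other groups. By (\ref{eq:group}), $j$ steps of (\ref{eq:D}), or one step of (\ref{eq:S}) with dwell time $j$, reduce the mass $m$ of group $a$ to
\begin{equation}\label{eq:phi}
\varphi_j(m)=n_a\Big(\frac m{n_a}\Big)^{(r+1)^j}\ \ \text{or}\ \ \varphi_j(m)=me^{-j(1-m/n_a)},
\end{equation}
respectively. The rest goes to the other groups in the proportions $p_{ab}$. We call this a {\em partial pour}. Since $\varphi_j\to0$ in $C^1[0,1]$, one can also {\em pour} the whole mass of a group into other groups in any fixed proportions. With the help of one empty group, which is afterwards poured back, one can move any fixed fraction of it.

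These operations are linear in the limit. The next one is not.

\begin{lemma}\label{lm:const}
Let $c\geq0$ be a constant, let $z_a>c$, and let $b\neq a$. If two groups other than $a$ and $b$ are empty, one can move exactly the amount $c$ from $a$ to $b$.
\end{lemma}

\begin{proof}
Assume $c>0$, and call the empty groups $A$ and $A'$. Pour $a$ into $A$, and consider the following cycle. Partially pour $A$ into $A'$, leaving $\varphi_j(m)$ of its mass $m$. Pour $A$ into $a$ and $A'$ in the proportions $\eta$ and $1-\eta$. Pour $A'$ into $A$.

The cycle changes the mass of $A$ from $m$ to $m-\eta\varphi_j(m)$, puts the difference in $a$, and leaves $A'$ empty. By Euler's method, one can therefore apply to the mass of $A$ the time-one map $\chi_j$ of
$$\dot m=-v_j(m),\qquad v_j=\varphi_j/\varphi_j(c).$$
By (\ref{eq:phi}), $v_j'/v_j\to\infty$ uniformly on $(0,1]$. So, for each small $s>0$, $v_j\to\infty$ uniformly on $[c+s,1]$ and $v_j\to0$ uniformly on $[0,c-s]$. With $c'=\min_Kz_a>c$, it follows that $\chi_j\to c$ uniformly on $[c',1]$. On that interval we then also have
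$$\chi_j'(m)=v_j(\chi_j(m))/v_j(m)\to0$$
uniformly. In the $C^1$ limit, $A$ has mass $c$ and $a$ has mass $z_a-c$. Now pour $A$ into $b$.
\end{proof}

Next we split a mass into two parts, one of which decreases when the total increases.

\begin{lemma}\label{lm:inv}
There are a compact interval $J\subset(0,1)$, an interior point $m_0$ of $J$, and a smooth function $\psi$ on $J$ with $\psi'(m_0)<0$, with the following property. If $A_3$ has mass $m\in J$ and the other work groups are empty, one can move $\psi(m)$ to $A_4$ and $m-\psi(m)$ to $A_5$. In case (a), $m_0$ can be chosen arbitrarily small.
\end{lemma}

\begin{proof}
{\it Case (b).} Run the network of Section \ref{motivating} inside $A_3$ for $k$ steps. All its weights are at most $\theta$. By (\ref{eq:neg}), for large $k$ the polynomial $\psi(m)=m-\ell_k(m)$ has a negative derivative at $1$, and hence at some $m_0\in(0,1)$. Next let the followers spread their weights evenly over $A_4$, and the leader hers over $A_5$. The self-appraisals in $A_3$, which are at most $\max J<1$, are now squared at each step. They tend to zero in $C^1$, which gives the required family.

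{\it Case (a).} Fix any $c\in(0,1)$ and consider $m>c$. By Lemma \ref{lm:const}, move $c$ from $A_3$ to $A_1$, leaving $s=m-c$. Perform one step along the chain
$$A_1\to A_2\to A_3\to A_4\to A_5,$$
choosing $P$ so that the four quantities (\ref{eq:group}) equal $p$, $p$, $1-s/L$ and $1$. Here $L$ is the size of $A_3$ and $0<p\leq\frac12$. The matrix $P$ does not depend on $s$. For $r=2$, let $A_1$ send directly to $A_3$ instead of $A_2$. After the step, pour $A_1,A_2,A_3$ into $A_5$. Let $\Psi(s)$ be the mass of $A_4$, a smooth function of $s\geq0$. It suffices to show that $\Psi'(0)<0$, since we may then take $\psi(m)=\Psi(m-c)$, $m_0$ slightly above $c$, and $J\subset(c,1)$.

In the $r$-round model take $p=1/(2r)$. Let $f_l$ be the mass that enters $A_3$ in round $l$, with $f_0=0$. The mass $w_l$ of $A_3$ after $l$ rounds satisfies $w_0=s$ and $w_l=(s/L)w_{l-1}+f_l$. Since $A_4$ passes on all its mass in each round, $\Psi(s)=(1-s/L)w_{r-1}$. At $s=0$ we have $w_l=f_l$, and $\partial_sw_l=f_{l-1}/L$ for $l\geq1$. Hence
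$$\Psi'(0)=(f_{r-2}-f_{r-1})/L.$$
For $r=2$, $f_1=cp>f_0$. For $r\geq3$, $f_l=c(l-1)p^2(1-p)^{l-2}$ when $l\geq1$, and $f_{r-1}>f_{r-2}$ because $(r-2)p<1$.

In the sampled model take the dwell time $\tau=1/(2p)$. Mass enters $A_3$ at time $t$ with rate $cpH(pt)$, where $H(t)=te^{-t}$ for $t\geq0$ and $H(t)=0$ otherwise. Let $Y_1,Y_2$ be independent exponential random variables with mean $1$, and let $g_s$ be the density of $S=Y_1/(1-s/L)+Y_2$. As the exit rate of $A_4$ is $1$, $g_s(t)$ is the probability of being in $A_4$ at time $t$ after entering $A_3$. Therefore
$$\Psi(s)=cp\,\mathbb E\,H(\tfrac12-pS)+s\,g_s(\tau).$$
Since $H$ is Lipschitz, dominated convergence gives
$$\Psi'(0)=-\frac{cp^2}{L}\,\mathbb E\big[Y_1H'\big(\tfrac12-p(Y_1+Y_2)\big)\big]+\tau e^{-\tau}.$$
As $p\to0$, the expectation tends to $H'(\frac12)>0$, while $\tau e^{-\tau}=o(p^2)$. So $\Psi'(0)<0$ for small $p$.
\end{proof}

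Call a balanced family {\em regular} if the work groups are empty and the bank has mass greater than $m_0$. The last two lemmas combine into an exact linear amplifier.

\begin{lemma}\label{lm:amp}
Start from a regular family, and let $a$ be a storage group with $z_a>0$. One can perform each of the following operations, provided that the resulting family is regular and gives group $b$ positive mass.
\begin{itemize}
\item[(i)] For $\lambda>0$, move $\lambda z_a$ from $b$ to $a$, where $b$ is the bank or another storage group.
\item[(ii)] For $\lambda\in\R$, add $\lambda z_a$ to another storage group $b$ and subtract it from the bank, leaving $z_a$ unchanged.
\end{itemize}
\end{lemma}

\begin{proof}
(i) For small $\eta>0$, consider the following cycle. Move the constant $m_0$ from the bank to $A_3$, and move the fraction $\eta$ of group $a$ to $A_3$. Apply Lemma \ref{lm:inv}. Pour $A_4$ into $b$ and $A_5$ into $a$. Finally, return the constants $m_0-\psi(m_0)$ from $a$ and $\psi(m_0)$ from $b$ to the bank. The last transfer is omitted if $b$ is the bank.

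By Lemma \ref{lm:const}, the cycle is possible whenever it starts from a regular family and the final masses of $a$ and $b$ are positive. Its only net effect is a transfer from $b$ to $a$, which changes $z_a$ to
$$z_a+\psi(m_0)-\psi(m_0+\eta z_a)=z_a+\eta|\psi'(m_0)|z_a+O(\eta^2).$$
Apply Euler's method up to the time $\ln(1+\lambda)/|\psi'(m_0)|$. For small $\eta$, the iterates stay uniformly close to the segment joining the initial and the desired family. The required strict inequalities hold on this segment, so every cycle is possible.

(ii) Assume $\lambda\neq0$. Use (i) to bring $|\lambda|z_a$ into $a$, from the bank if $\lambda>0$ and from $b$ if $\lambda<0$. Then move the fraction $|\lambda|/(1+|\lambda|)$ of group $a$ to $b$ in the first case, and to the bank in the second.
\end{proof}

{\it Proof of Theorem \ref{thm:1}:}
In case (b), put $\delta=1-m_0$. After an arbitrarily small change of $G$, we may assume that $G>0$ and $\one^\top G<\delta$. In case (a), now choose $m_0<1-\max\one^\top G$. In both cases, with $\omega=1-m_0$,
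\begin{equation}\label{eq:room}
G>0,\qquad\one^\top G<\omega .
\end{equation}

{\it Step 1.} Apply Lemma \ref{lm:reset}, and pour all groups other than $\mathcal G_0,\dots,\mathcal G_d$ into the bank. Let $\beta=\omega/(8d)$. Move the fraction $1-\beta$ of each data group to the bank, and then the constant $\beta$ from the bank to each data group. The data groups now have the masses
$$z=\beta(\one+u)>0,\qquad u=R(x).$$
Their sum is at most $\omega/4$, so the family is regular.

{\it Step 2.} Let $c=\omega/8$, and let $\mathcal F$ be the set of functions
$$u\mapsto\varphi_j(c+w^\top z),\qquad j\geq1,\ w\in[0,c]^d,$$
where $\varphi_j$ is given by (\ref{eq:phi}) for the accumulator. They take values in $(0,1)$. One can load any of them into the empty accumulator: move $c$ there from the bank, add each $w_az_a$ by Lemma \ref{lm:amp}(ii), and partially pour the accumulator into the bank. After each of these operations its mass is at most $\omega/4$.

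The span of $\mathcal F$ is dense in $C^1(\Sigma_d)$. Indeed, given a multi-index $\alpha$, formula (\ref{eq:phi}) provides $j$ with $\varphi_j^{(|\alpha|)}(c)>0$. Forward difference quotients of order $\alpha$ in $w$ at $w=0$ belong to the span, and they converge in $C^1$ to $\varphi_j^{(|\alpha|)}(c)z^\alpha$. So the closure contains all polynomials. We may therefore assume, keeping (\ref{eq:room}), that each component of $G$ is a finite sum
$$G_a=\sum_\nu\lambda_{a\nu}f_\nu,\qquad f_\nu\in\mathcal F.$$

{\it Step 3.} Choose $Q>\max_a\sum_\nu|\lambda_{a\nu}|$ and $\eta\in(0,1)$ with $2d\eta Q\leq\omega/4$. Move $\eta Q$ from the bank to each output group. For each $\nu$ in turn, load $f_\nu$, add $\eta\lambda_{a\nu}f_\nu$ to the $a$th output group for every $a$ by Lemma \ref{lm:amp}(ii), and pour the accumulator into the bank. Between operations, the output masses lie in $(0,2\eta Q)$ and the storage groups have total mass at most $3\omega/4$. Hence Lemma \ref{lm:amp} applies each time.

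Return $\eta Q$ from each output group to the bank, which leaves the masses $\eta G_a(u)>0$. Pour the data groups into the bank, and the output groups into the corresponding data groups. By Lemma \ref{lm:amp}(i) and (\ref{eq:room}), one can multiply the mass of each data group by $1/\eta$ at the expense of the bank. The resulting family is $E\circ G\circ R$.

Thus some schedule satisfies (\ref{eq:main}). Replace each of its matrices $C$ by $(1-s)C+s(\one\one^\top-I)/(n-1)$. The new schedule is complete, and (\ref{eq:main}) persists for small $s>0$.
\hfill$\blacksquare$

{\it Proof of Corollary \ref{cor:1}:}
Recall that $\Phi(K_\kappa)\subset K_\kappa$, and note that $E(\Sigma_d)\subset K_\theta$.

(i) Take disjoint closed intervals $I_1,\dots,I_M\subset(0,\delta)$ of positive length, and let $G$ map each $I_j$ to its midpoint $u_j$. For small $\epsilon$, $\Phi$ maps the compact convex set $K_\kappa\cap R^{-1}(I_j)$ into a small neighborhood of $E(u_j)$ within this set, and $\|D\Phi\|<1$ there. Each of the $M$ sets thus contains an exponentially stable fixed point of $\Phi$.

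(ii) Identify $\R^2$ with $\mathbb C$, and take a closed disk in $\delta\Sigma_2$ with center $o$ and radius $\rho$. For $0<\sigma<\rho/2$, choose $G$ with values in this disk such that
$$G(u)=o+\rho\frac{(u-o)^2}{|u-o|^2}\quad\text{when }|u-o|\geq\sigma.$$
The set $U=\{x\in K_\kappa:|R(x)-o|\geq\sigma\}$ has the required volume if $\sigma$ and $1-\kappa$ are small. Let $\alpha(x)=\arg(R(x)-o)$ and $\Phi_0=E\circ G\circ R$. On $U$, the map $\Phi_0$ depends only on $\alpha$, and $\alpha\circ\Phi_0=2\alpha$. Choose $Q$ so large that, at every point of $U$, $\|D\Phi_0v\|\leq Q|d\alpha(v)|$ for all tangent vectors $v$, and the cone $\{v:\|v\|\leq Q|d\alpha(v)|\}$ has nonempty interior.

For small $\epsilon$ we have $|R\circ\Phi-o|\geq\rho/2$ on $U$, so $\Phi(U)\subset U$. Also, every $v$ in the cone satisfies
$$|d\alpha(D\Phi\,v)|\geq\tfrac32|d\alpha(v)|,\qquad\|D\Phi\,v\|\leq\tfrac32Q|d\alpha(v)|.$$
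Hence the cones are invariant, and $|d\alpha(D\Phi^kv)|\geq(\frac32)^k|d\alpha(v)|$. Since $d\alpha$ is bounded on $U$, the first claim follows. Any $O$ as in the statement contains a segment tangent to the cones. Along it, a lift of $\alpha\circ\Phi^k$ is monotone, with variation tending to infinity. For large $k$, the set $\Phi^k(O)$ therefore contains two points with opposite angles, and their distance is at least $\rho$.
\hfill$\blacksquare$

{\it Proof of Theorem \ref{thm:2}:}
The hypothesis in (a) says that $\xi<\frac12$. Choose $\kappa>\xi$ with $\kappa<\frac12$ in case (a), and with $\kappa(1+e^{\bar\tau})<1$ in case (b). By Lemma \ref{lm:trap}, we may assume that both solutions lie in $K_\kappa$. We show that, for large $k$,
$$x[k+1]-y[k+1]=M_k(x[k]-y[k]),$$
where $M_k$ is column-stochastic and $(M_k)_{ji}\geq\beta$ whenever $j=i$ or $(C_k)_{ij}>0$, for a constant $\beta>0$. By Assumption \ref{ass:2}, a product of $T=(n-1)B$ consecutive such matrices has all entries at least $\beta^T$. It contracts zero-sum vectors by the factor $1-n\beta^T$, which proves the theorem.

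(a) Take $M_k=D_k+C_k^\top(I-D_k)$ with $D_k=\diag(x[k]+y[k])$. The required off-diagonal entries are at least $\gamma(1-2\kappa)$. For the diagonal, note that $x_i[k+1]\geq x_i[k]^2$, and that $x_j[k+1]\geq\gamma x_i[k]/2$ if $(C_k)_{ij}>0$. The set
$$\{i:x_i[k+l]\geq(\gamma/(2n))^{2^l}\}$$
is nonempty for $l=0$. As $l$ increases by one, it keeps its members and absorbs their outgoing neighbors. It contains everybody for $l=T$, which bounds the diagonal from below.

(b) Shift time so that $t_k=0$, and put $X=\diag(x[k])$. Subtracting the two equations shows that the $i$th column of $M_k$ can be taken to be $\mu(\tau_k)$, where
$$\dot\mu=-(I-C_k^\top)\big[(I-X)\mu-y_i(t)e_i\big],\qquad\mu(0)=e_i.$$
Clearly $\one^\top\mu=1$. As long as $\mu_i>\kappa/(1-\kappa)$, the bracket equals $\Lambda(t)\mu$ for a diagonal matrix $\Lambda(t)$ with entries in $[0,1]$. During that time, $\mu\geq0$ and $\mu_i\geq e^{-t}\geq e^{-\bar\tau}>\kappa/(1-\kappa)$. By continuity, this holds on all of $[0,\tau_k]$. Then $\Lambda_{ii}\geq\zeta\triangleq1-\kappa(1+e^{\bar\tau})>0$. If $(C_k)_{ij}>0$, we get $\dot\mu_j\geq-\mu_j+\gamma\zeta e^{-t}$, and so $\mu_j(\tau_k)\geq\gamma\zeta\underline\tau e^{-\bar\tau}$.
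\hfill$\blacksquare$

{\it Proof of Theorem \ref{thm:3}:}
For an irreducible relative interaction matrix whose graph is not a star, with positive left eigenvector $\pi$, exactly one non-autocratic state satisfies $x_i(1-x_i)\propto\pi_i$ \cite[Theorem 4.1]{JiMiFrBu15}. This applies to the average of $B$ consecutive matrices, since $\theta<1$. So $x^*$ is well defined.

We use the continuous function
$$V(x)=\sum_i\Big[x_i\ln\frac{x_i}{\pi_i}-(1-x_i)\ln(1-x_i)\Big],$$
which Halder \cite{Ha19} associated with the DeGroot-Friedkin map. Write $x=x[k]$, $x^+=x[k+1]$ and $w_i=\pi_i/(1-x_i)$. Since $W(C_k,x)w=0$, the column-stochastic matrix that takes $x$ to $x^+$ fixes $w$. The log-sum inequality gives $\sum_ix_i^+\ln(x_i^+/w_i)\leq\sum_ix_i\ln(x_i/w_i)$. After rearranging,
\begin{align*}
V(x)-V(x^+)&\geq\sum_i(1-x_i^+)\ln\frac{1-x_i^+}{1-x_i}\\
&\geq\frac12\sum_i(x_i^+-x_i)^2,
\end{align*}
where we used $(s\ln s)''\geq1$ on $(0,1]$ and $\one^\top x^+=\one^\top x$. Hence $x[k+1]-x[k]\to0$.

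Let $x[k_j]\to\bar x$. By Lemma \ref{lm:trap}, $\bar x$ is non-autocratic. Pass to a subsequence along which the $B$ matrices and dwell times starting at $k_j$ converge. Then $\bar x$ is fixed by each of the $B$ limiting steps. Let $\bar C$ be one of the limiting matrices and $\bar W=W(\bar C,\bar x)$. The orbit $e^{-t\bar W}\bar x$, or $(I-\bar W)^l\bar x$, is periodic. It is also convergent. In continuous time this is true of every finite Markov chain. In discrete time, a periodic distribution is supported on recurrent states, and the states in the support of $\bar x$ are aperiodic because they have self-loops of probability $\bar x_i>0$.

So $\bar W\bar x=0$, that is, the vector with entries $\bar x_i(1-\bar x_i)$ is fixed by each $\bar C^\top$. The average of the limiting matrices is irreducible by Assumption \ref{ass:2}. This vector is therefore proportional to $\pi$, and $\bar x=x^*$.
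\hfill$\blacksquare$

\section{Discussions}\label{discussion}

Lemma \ref{lm:inv} explains why one round differs from several. With one round, raising an individual's self-appraisal lowers what others receive only if she holds more than half of the total, and only a dominant neighbor can keep such a share. With several rounds, she also delays the mass that passes through her. This effect is present at every level of self-appraisal, so no bound on the weights removes it.

The strict inequality (\ref{eq:main}) survives small changes of the matrices and dwell times within Assumption \ref{ass:1}. Thus the conclusions of Corollary \ref{cor:1} hold for open sets of schedules. On the other hand, the construction uses nested limits, and we have no useful bound on the length of the period or on the smallest weight. We do not claim that chaos is typical, and the numbers $27$ and $33$ have not been optimized.

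Theorem \ref{thm:1} makes no claim about the unsampled equation (\ref{eq:ct}). In the sampled model its proof uses long dwell times, and Theorem \ref{thm:2}(b) shows that short ones do not suffice when $\theta<\frac12$. For such $\theta$ and large $n$, there is forgetting under fast sampling, chaos is possible under slow sampling, and forgetting returns in the DeGroot-Friedkin limit \cite{YeLiAnYuBa18}.

\section{Conclusion}\label{conclusion}

Distributed self-appraisal models with discrete update instants agree with the DeGroot-Friedkin model in the long run when the matrices share a left eigenvector. Without that condition they can approximate arbitrary smooth maps, so social power may depend on the initial self-appraisals permanently and chaotically. For the one-round model, the absence of dominant neighbors is exactly the weight bound that guarantees forgetting for all network sizes. It remains to determine the smallest network in which forgetting fails, and the shortest sampling period at which it can fail.

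\begin{thebibliography}{99}

\bibitem{JiMiFrBu15}
P.~Jia, A.~MirTabatabaei, N.~E. Friedkin, and F.~Bullo.
\newblock Opinion dynamics and the evolution of social power in influence networks.
\newblock {\em SIAM Review}, 57(3):367--397, 2015.

\bibitem{De74}
M.~H. DeGroot.
\newblock Reaching a consensus.
\newblock {\em Journal of the American Statistical Association}, 69(345):118--121, 1974.

\bibitem{Fr11}
N.~E. Friedkin.
\newblock A formal theory of reflected appraisals in the evolution of power.
\newblock {\em Administrative Science Quarterly}, 56(4):501--529, 2011.

\bibitem{YeLiAnYuBa18}
M.~Ye, J.~Liu, B.~D.~O. Anderson, C.~Yu, and T.~Ba\c{s}ar.
\newblock Evolution of social power in social networks with dynamic topology.
\newblock {\em IEEE Transactions on Automatic Control}, 2018. arXiv:1705.09756.

\bibitem{ChDuFrBu19}
G.~Chen, X.~Duan, N.~E. Friedkin, and F.~Bullo.
\newblock Social power dynamics over switching and stochastic influence networks.
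\newblock {\em IEEE Transactions on Automatic Control}, 64(2), 2019.

\bibitem{XuLiBa15}
Z.~Xu, J.~Liu, and T.~Ba\c{s}ar.
\newblock On a modified DeGroot-Friedkin model of opinion dynamics.
\newblock In {\em Proc. American Control Conference}, pages 1047--1052, 2015.

\bibitem{ChLiBeXuBa17}
X.~Chen, J.~Liu, M.-A. Belabbas, Z.~Xu, and T.~Ba\c{s}ar.
\newblock Distributed evaluation and convergence of self-appraisals in social networks.
\newblock {\em IEEE Transactions on Automatic Control}, 62(1):291--304, 2017. arXiv:1503.08175.

\bibitem{JiFrBu20}
P.~Jia, N.~E. Friedkin, and F.~Bullo.
\newblock Opinion dynamics and social power evolution: A single-timescale model.
\newblock {\em IEEE Transactions on Control of Network Systems}, 2019. arXiv:1712.02452.

\bibitem{XiLiJoBa16}
W.~Xia, J.~Liu, K.~H. Johansson, and T.~Ba\c{s}ar.
\newblock Convergence rate of the modified DeGroot-Friedkin model with doubly stochastic relative interaction matrices.
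\newblock In {\em Proc. American Control Conference}, pages 1054--1059, 2016.

\bibitem{XiLiBaSu17}
W.~Xia, J.~Liu, T.~Ba\c{s}ar, and X.-M. Sun.
\newblock On convergence rate of a continuous-time distributed self-appraisal model with time-varying relative interaction matrices.
\newblock arXiv:1703.05444, 2017.

\bibitem{So09}
E.~D. Sontag.
\newblock An observation regarding systems which converge to steady states for all constant inputs, yet become chaotic with periodic inputs.
\newblock arXiv:0906.2166, 2009.

\bibitem{AgSa22}
A.~Agrachev and A.~Sarychev.
\newblock Control on the manifolds of mappings with a view to the deep learning.
\newblock {\em Journal of Dynamical and Control Systems}, 28, 2022.

\bibitem{Pi99}
A.~Pinkus.
\newblock Approximation theory of the MLP model in neural networks.
\newblock {\em Acta Numerica}, 8:143--195, 1999.

\bibitem{Ha19}
A.~Halder.
\newblock DeGroot-Friedkin map in opinion dynamics is mirror descent.
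\newblock {\em IEEE Control Systems Letters}, 2019. arXiv:1812.11293.

\end{thebibliography}

\end{document}
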